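\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Order-Optimal Bearing-Only Avoidance of a Fast, Less Manoeuvrable Hazard and the Sensor Accuracy It Requires}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to absolute constant factors, the sensing that a constant-speed aircraft in three dimensions needs in order to be certain of avoiding one hazard that is at least twice as fast but has a lower acceleration limit. Let $v_a,v_h$ be the two speeds, let $a_a>a_h>0$ be the acceleration limits, and let $\delta=1-a_h/a_a$. It is shown that the critical worst-case bearing error is of order $(v_a/v_h)\delta^{5/2}$ and that the critical latency is of order $(v_a/a_h)\delta^{3/2}$. Below both levels, and from a sufficient initial range, an explicit bearing-only strategy maintains a separation of order $(v_a^2/a_h)\delta^2$ for all time. Exact knowledge of the hazard's state improves this by at most a constant factor. Above either level every strategy admits a collision, even if range is also measured to the same relative accuracy. For a distant hazard with constant velocity in the plane, it is further shown that the absence of even a coarse range measurement halves the tolerable bearing error in the limit of large speed ratio.
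\end{abstract}

\section{Introduction}

Cameras and microphone arrays are attractive sensors for unmanned aircraft detect and avoid (DAA) because they are light and do not depend on the cooperation of other traffic. They measure the direction to a hazard, with some error and some delay, but not its range. A safety argument for such a system must establish what separation these measurements can guarantee and how good they have to be. In this paper we answer both questions, up to constant factors, for a single hazard that is at least twice as fast as the aircraft and has a lower acceleration limit.

\subsection{Motivation}

Molloy, Perez and Williams \cite{Molloy2020} showed that turning away from the hazard maximises the miss-distance against a slower, agile hazard (one that can change heading instantaneously). Their strategy needs only the exact current bearing, so in their game further information has no value.

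Small unmanned aircraft, however, often meet much faster traffic. A faster agile hazard cannot be avoided at all, so the game of \cite{Molloy2020} gives no separation guarantee for these encounters. Indeed, in its simulation Case O1, a hazard flying straight at $3.8$ times the aircraft's speed collides with the aircraft. Any guarantee against a faster hazard must exploit that hazard's limited acceleration. It must also account for measurement error, which \cite{Molloy2020} leaves for future work, because the bearing of a fast hazard on a collision course responds only slightly to the aircraft's manoeuvres.

\subsection{Related Work}

With full state information, the encounter is Isaacs' game of two cars \cite{Isaacs65}. Cockayne \cite{Cockayne1967} showed that, in the plane, the pursuer can force a collision from every initial state exactly when it is faster and has at least the evader's lateral acceleration. Rublein \cite{Rublein1972} studied capture in three dimensions, and Breakwell and Merz \cite{Breakwell1977} computed the capture radius that a planar pursuer requires. Pontryagin and Mishchenko \cite{Pontryagin1971} showed, for linear games, how an evader with a control advantage in two directions can escape for all time by repeated short manoeuvres. Our strategy has this repeated structure. The agile-hazard model of \cite{Molloy2020} builds on \cite{Exarchos2015}. The recent global evasion feedback of \cite{Wang2026} uses range and requires the evader to be the faster vehicle.

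Avoidance laws that use bearings, together with range bounds or restrictions on the hazard, are given in \cite{Sharma2012,Cichella2018}. The closest range-free guarantee that we know of is that of Marinho et al.\ \cite{Marinho2021}, whose planar law measures time-to-collision as well as the bearing and its rate. Recovering range from bearings is subject to observability conditions \cite{Nardone1981}.

Imperfect measurements have been studied for pursuers with simple motion \cite{Rote2003,VanderHook2014} and, in the form of estimation delays, for interceptors with linearised dynamics \cite{Shinar1999,Mudrik2026}. On the avoidance side, \cite{Falanga2019} relates latency to the safe speed among static obstacles, and \cite{Paudel2026} computes safe sets for a two-car encounter with a given state estimator. We know of no earlier matching necessary and sufficient conditions on the accuracy or latency needed to evade a faster manoeuvring hazard.

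\subsection{Contributions}

The main contribution of this paper is a solution, up to absolute constants, of the three-dimensional avoidance game with noisy and delayed bearings, for a single hazard that is at least twice as fast as the aircraft and has a lower acceleration limit (Theorem~\ref{thm:main}). It has two consequences.
\begin{enumerate}
\item The conclusion of \cite{Molloy2020} that bearings are enough extends to these hazards, up to a constant factor. A strategy that never estimates range attains the order of the best miss-distance available with exact state information.
\item The accuracy, latency and initial range that this strategy requires for that miss-distance are each of the order that every strategy requires. They are therefore properties of the encounter itself.
\end{enumerate}
We also find sharp constants for distant hazards with constant velocity (Theorem~\ref{thm:straight}). If range is known to within a factor of two, the critical bearing error is exactly $\arcsin(v_a/v_h)$. In the plane with no range information, it is asymptotically half as large as $v_h/v_a\to\infty$.

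Section~\ref{sec:problem} formulates the game. Section~\ref{sec:solution} presents the strategy and proves Theorem~\ref{thm:main}. Section~\ref{sec:straight} treats hazards with constant velocity, Section~\ref{sec:numbers} evaluates the resulting thresholds, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

We consider one aircraft and one hazard, both modelled as points. The aircraft knows its own position and velocity, has an unrestricted field of view, and seeks only to stay away from the hazard.

\subsection{Equations of Motion}

The positions $y(t),h(t)\in\mathbb R^3$ of the aircraft and hazard have Lipschitz derivatives and satisfy
\[
|\dot y|=v_a,\qquad |\ddot y|\le a_a,\qquad |\dot h|=v_h,\qquad |\ddot h|\le a_h .
\]
Statements about accelerations hold almost everywhere. The line-of-sight vector is $R=h-y$ and the range is $r=|R|$. The aircraft's initial state is given. The hazard's initial state is unknown, except that $r(0)\ge r_0$ for a known $r_0>0$. We write
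\[
V=v_h/v_a,\qquad \beta=a_h/a_a,\qquad \delta=1-\beta ,
\]
and assume $V\ge2$ throughout. In the proofs we choose units with $v_a=a_a=1$, so that the hazard has speed $V$ and acceleration at most $\beta$.

\subsection{Sensors and Differential Game Formulation}

We compare three sensors.
\begin{itemize}
\item A \emph{bearing sensor with error $\varepsilon$} reports a unit vector $m(t)$ whose angle with $R(t)$ is at most $\varepsilon$. Any report is allowed when $r(t)=0$.
\item A \emph{position sensor with error $\varepsilon$} reports a vector $\hat R(t)$ with $|\hat R(t)-R(t)|\le\varepsilon r(t)$.
\item A \emph{state sensor} reports $h(t)$ and $\dot h(t)$ exactly.
\end{itemize}
A sensor has \emph{latency} $\ell$ if its report about time $t\ge0$ becomes available at time $t+\ell$.

A \emph{strategy} has a fixed sequence of decision times, which starts at $0$, tends to infinity, and may be as finely spaced as desired. At each decision time it selects the aircraft's path up to the next one, as an arbitrary deterministic function of all available reports. An \emph{encounter} consists of an aircraft path, an admissible hazard path, and reports consistent with both, such that the strategy produces that aircraft path from those reports.

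A strategy \emph{guarantees} the miss-distance $\rho$ if $r(t)\ge\rho$ for all $t\ge0$ in every encounter. This covers a hazard that turns back for further passes. We say that \emph{collision is unavoidable} if, for every $r_0$ and every strategy, some encounter has $r(T)=0$ at a finite time $T$.

\section{Solution of the Game up to Constant Factors}\label{sec:solution}

For $0<a_h<a_a$, define an angle, a time and two lengths by
\begin{equation}\label{eq:scales}
\varepsilon_*=\frac{v_a}{v_h}\,\delta^{5/2},\qquad
\ell_*=\frac{v_a}{a_h}\,\delta^{3/2},\qquad
r_*=\frac{v_av_h}{a_h}\,\delta^{1/2},\qquad
\rho_*=\frac{v_a^2}{a_h}\,\delta^{2}.
\end{equation}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold in three dimensions whenever $v_h\ge2v_a$ and $0<a_h<a_a$.
\begin{enumerate}
\item[(a)] If $\varepsilon\le c\varepsilon_*$, $\ell\le c\ell_*$ and $r_0\ge r_*$, then a strategy using only a bearing sensor guarantees the miss-distance $c\rho_*$.
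\item[(b)] If $\varepsilon\ge C\varepsilon_*$, then collision is unavoidable with a bearing sensor or a position sensor, even with zero latency.
\item[(c)] If $\ell\ge C\ell_*$, then collision is unavoidable even with a state sensor.
\item[(d)] Even with a state sensor and zero latency, no strategy guarantees a miss-distance greater than $C\rho_*\min\{1,r_0/r_*\}$.
\end{enumerate}
\end{theorem}

We first describe and analyse the strategy, and then construct the hazards that prove (b)--(d).

\subsection{The Bearing-Only Strategy}

Suppose that $1/2\le\beta<1$. Smaller values of $\beta$ will be reduced to this case. Put $L=\sqrt\delta/5<1/7$, and suppose that $\Delta$ is a number with
\begin{equation}\label{eq:param}
0<\Delta\le\frac{\delta L}{1000},\qquad
\varepsilon\le\frac{\Delta^2}{10VL},\qquad
\ell\le\Delta,\qquad r_0\ge2VL .
\end{equation}
Let $t_k=\Delta+kL$ for $k\ge0$. Cycle $k$ of the strategy has three steps.
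\begin{enumerate}
\item Fly straight on $[t_k-\Delta,t_k+\Delta]$, with the current velocity $u_k$. Record the bearings $m_k^-=m(t_k-\Delta)$ and $m_k=m(t_k)$.
\item At time $t_k+\Delta$, choose a unit vector $n_k$ that maximises $n\cdot(m_k-m_k^-)$ over
\[
\mathcal A_k=\{n:\ |n|\le1,\ \ n\cdot m_k=0,\ \ |n\cdot u_k|\le L\}.
\]
\item Until time $t_{k+1}-\Delta$, turn away from $n_k$ at the maximum rate, in the plane spanned by $u_k$ and $n_k$.
\end{enumerate}
The set $\mathcal A_k$ is a unit disc or the intersection of a unit disc with a centred strip. It is therefore the convex hull of its unit vectors, and step 2 is always possible. This is where the third dimension is used.

In words, the aircraft accelerates against the observed bearing drift, as nearly as its constant speed allows. The restriction $|n\cdot u_k|\le L$ keeps almost its whole acceleration available along $n_k$. Maximising the drift ensures that each cycle inherits a fixed fraction of the separation gained in the previous one.

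\subsection{Guaranteed Miss-Distance}

In this subsection the hazard's speed may vary. We assume only that $|\dot h|\le V$ and $|\ddot h|\le\beta$. Define
\[
z_k(t)=n_k\cdot R(t),\qquad M_k=\max_{n\in\mathcal A_k}n\cdot\dot R(t_k)\ge0 .
\]

\begin{lemma}\label{lem:cycle}
Suppose that \eqref{eq:param} holds and that $r(t_k-\Delta)$ and $r(t_k)$ are at most $5VL$. Then, for $0\le s\le L$,
\begin{align}
\dot z_k(t_k+s)&\ge M_k+\delta s/2-5\Delta,\label{eq:zdot}\\
z_k(t_k+s)&\ge M_ks+\delta s^2/4-5\Delta s-\Delta^2/2.\label{eq:z}
\end{align}
\end{lemma}

\begin{proof}
At both measurement times, $|R-rm|\le\varepsilon r\le\Delta^2/2$. In particular $z_k(t_k)\ge-\Delta^2/2$. Between these times the aircraft flies straight, so $|\ddot R|\le1$ and
\[
\big|\Delta\dot R(t_k)-R(t_k)+R(t_k-\Delta)\big|\le\Delta^2/2 .
\]
Every $n\in\mathcal A_k$ is orthogonal to $m_k$, and therefore satisfies
\[
\big|\Delta\,n\cdot\dot R(t_k)-r(t_k-\Delta)\,n\cdot(m_k-m_k^-)\big|\le3\Delta^2/2 .
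\]
The choice of $n_k$ now gives $\dot z_k(t_k)\ge M_k-3\Delta$.

Let $\alpha=\arcsin(n_k\cdot u_k)$, so that $|\alpha|\le2L$. After turning for a time $\sigma\le L$, the aircraft has $n_k\cdot\dot y=\sin(\alpha-\sigma)$. During the turn, therefore,
\[
\ddot z_k\ge\cos(\alpha-\sigma)-\beta\ge\delta-9L^2/2\ge\delta/2 .
\]
The straight parts of $[t_k,t_{k+1}]$ have total duration $2\Delta$, and on them $\ddot z_k\ge-\beta\ge\delta/2-1$. Integrating once gives \eqref{eq:zdot}, and integrating again gives \eqref{eq:z}.
\end{proof}

The first part of the next proposition is the one needed for Theorem~\ref{thm:main}. The second shows that, with a better sensor, the same strategy gives a smaller guarantee without any lower bound on the hazard's speed.

\begin{proposition}\label{prop:safe}
Let $1/2\le\beta<1$, let \eqref{eq:param} hold, and let $|\dot h|\le V$ and $|\ddot h|\le\beta$.
\begin{enumerate}
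\item[(i)] If $|\dot h|\ge2$ at all times, then $r(t)>\delta L^2/150$ for all $t\ge0$.
\item[(ii)] If $\Delta\le\delta^{3/2}L/1000$, then $r(t)>\delta^2L^2/50$ for all $t\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\rho$ be the claimed bound. In both cases $\rho\le\delta L^2/100$. Suppose that $r$ first equals $\rho$ at time $T$. Since $|\dot R|\le3V/2$ and $r_0\ge2VL$, we have $T>t_1$. Write $T=t_k+s$ with $k\ge1$ and $0\le s<L$. The interval $[t_{k-1}-\Delta,T]$ is shorter than $3L$, so $r\le5VL$ on it. Lemma~\ref{lem:cycle} thus applies to cycles $k-1$ and $k$.

For the rest of the proof write $R=R(t_k)$, $r=|R|$, $U=\dot R(t_k)$ and $n=n_{k-1}$. The lemma for cycle $k-1$ gives
\begin{equation}\label{eq:old}
n\cdot R\ge\delta L^2/5,\qquad n\cdot U\ge0 .
\end{equation}
The relative acceleration is at most $2$, so $|R+sU|\le\rho+s^2$. Together with \eqref{eq:old}, this gives $s^2\ge\delta L^2/10\ge\rho$ and hence
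\begin{equation}\label{eq:near}
n\cdot R\le|R+sU|\le2s^2 .
\end{equation}

In case (ii), the lower bound on $s$ implies $\Delta\le\delta s/300$. Then \eqref{eq:z} gives $r(T)\ge z_k(T)>\delta s^2/5\ge\rho$, a contradiction.

In case (i) we have $|U|\ge1$. By \eqref{eq:near}, $r\ge s-2s^2\ge2s/3$, and so $2s^2\le3Lr$. Let $\gamma=n\cdot m_k$. Since $|\gamma r-n\cdot R|\le\varepsilon r\le\Delta^2/2$, equations \eqref{eq:old} and \eqref{eq:near} give
\[
\gamma r\ge\delta L^2/6,\qquad 0<\gamma\le3L+\varepsilon\le4L .
\]
Also $|n\cdot u_k|\le|n\cdot u_{k-1}|+L\le2L$. The projection $n-\gamma m_k$ thus has length at most $1$, is orthogonal to $m_k$, and has a component of size at most $6L$ along $u_k$. Hence $(n-\gamma m_k)/6\in\mathcal A_k$. Using \eqref{eq:near} again,
\[
-s\,m_k\cdot U\ge m_k\cdot R-2s^2\ge(1-\varepsilon-3L)r\ge r/2 .
\]
It follows that
\[
6M_ks\ge s\,n\cdot U-\gamma s\,m_k\cdot U\ge\gamma r/2\ge\delta L^2/12 .
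\]
Now \eqref{eq:z} gives $r(T)\ge\delta L^2/72-6\Delta L>\delta L^2/150$, a contradiction.
\end{proof}

\subsection{Hazards That Follow the Aircraft}

To prove the remaining parts of the theorem, we assign a hazard path and consistent reports to every aircraft path $y$. We call the assignment \emph{causal} if the reports available at each time $t$ depend only on the restriction of $y$ to $[0,t]$. The hazard path itself may depend on later parts of $y$.

A causal assignment yields an encounter for every strategy. Indeed, the aircraft's path up to one decision time determines the available reports, and these determine its path up to the next. Induction defines the whole path $y$, and the hazard assigned to $y$ is then a fixed admissible trajectory. Whenever a construction below ends, the hazard continues in a straight line.

The next lemma bounds the acceleration of a constant-speed hazard that copies a given velocity across a given direction. It is a form of the classical calculation for constant-bearing pursuit (cf.\ \cite{Cockayne1967}).

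\begin{lemma}\label{lem:match}
Let $w(t)$ and $E(t)\ne0$ be Lipschitz, with $|w|\le3/2$. Let $q(t)$ be the unique positive number for which $v=w-qE$ has length $V$. Suppose that $\dot w-q\dot E$ differs from a vector $X$ by a multiple of $E$. Then:
\begin{enumerate}
\item[(i)] $|\dot v|\le2|X|$.
\item[(ii)] If $|w|=1$ and $X=\xi+\lambda w$ with $\xi\perp w$, then $|\dot v|^2\le|\xi|^2+4\lambda^2/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $|w|<V$, the number $q$ is a smooth function of $(w,E)$. At a given time choose orthonormal coordinates with $E$ along the positive first axis and $w=(w_1,w_2,0)$. Then $v=V(-\cos\psi,\sin\psi,0)$, where $V\sin\psi=w_2$. The vector $\dot v$ is orthogonal to $v$ and has the same second and third components as $X$. Hence
\[
|\dot v|^2=X_2^2/\cos^2\psi+X_3^2 .
\]
Part (i) follows from $\cos^2\psi\ge7/16$. For (ii), write $\xi=(-pw_2,pw_1,X_3)$, so that $|\xi|^2=p^2+X_3^2$ and $X_2=pw_1+\lambda w_2$. Since $\cos^2\psi\ge w_1^2+3w_2^2/4$, the Cauchy--Schwarz inequality gives $X_2^2\le(p^2+4\lambda^2/3)\cos^2\psi$.
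\end{proof}

We also need to convert a hazard that turns too sharply into an admissible one. Suppose that $h$ has speed $V$ and $|\ddot h|\le\bar a$ on $[T_1,T_1+\tau]$, where $\bar a\ge\beta$. Define its \emph{softened} version $g$ to agree with $h$ up to time $T_1$ and to satisfy $\dot g(T_1+s)=\dot h(T_1+\beta s/\bar a)$ afterwards. On this interval $g$ has speed $V$ and acceleration at most $\beta$, and it depends only on the past of $h$. The two velocities differ by at most $(\bar a-\beta)s$, so
\begin{equation}\label{eq:soft}
|g(T_1+\tau)-h(T_1+\tau)|\le(\bar a-\beta)\tau^2/2 .
\end{equation}

\subsection{Limits for a Small Acceleration Advantage}

The main construction has the hazard follow the position that the aircraft will occupy slightly later. This lead makes up for its lower acceleration. The part of the hazard's position that cannot be predicted from the aircraft's past is only quadratic in the lead, and a very small sensor error conceals it.

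\begin{proposition}\label{prop:small}
Let $0<\delta\le1/25$.
\begin{enumerate}
\item[(i)] Collision is unavoidable with a state sensor whose latency is at least $125\,\delta^{3/2}$.
\item[(ii)] Even with zero latency, collision is unavoidable with a position sensor with error $700\,\delta^{5/2}/V$, or with a bearing sensor with error $1100\,\delta^{5/2}/V$.
\item[(iii)] With a state sensor, zero latency and any $r_0$, no strategy guarantees a miss-distance greater than $15000\,\delta^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The hazard.} Put $\kappa=5\delta/V\le1/10$ and $x_0=25V\sqrt\delta$. Given $y$, we describe the hazard by a distance $x(t)$ and a unit vector $e(t)$, setting
\[
\varphi=t+\kappa\min\{x,x_0\},\qquad h=y(\varphi)+xe,\qquad w=\dot y(\varphi),\qquad E=e+\kappa w .
\]
Let $q$ be as in Lemma~\ref{lem:match}, and let $x$ and $e$ solve
\begin{align}
\dot x&=-q(1+\kappa\,w\cdot e),& x\dot e&=-\kappa q\,\big(w-(w\cdot e)e\big)&&\text{while }x>x_0,\label{eq:far}\\
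\dot x&=-q,& \dot e&=0&&\text{while }0<x\le x_0.\label{eq:close}
\end{align}
We start at time $-\kappa x_0$, when $\varphi=0$, with any $e$ and with $x$ so large that $r(0)\ge r_0$. In each phase the right-hand sides are Lipschitz, so the solution is unique.

Differentiation gives $\dot h=w-qE$ in both phases. Thus $\dot h$ is continuous and has length $V$. Since $V-1\le q|E|\le V+1$ and $0.9\le|E|\le1.1$, we have
\begin{equation}\label{eq:q}
2V/5\le q\le2V,\qquad 2\delta\le\kappa q\le10\delta,\qquad 3V/10\le-\dot x\le5V/2 .
\end{equation}
In particular $\dot\varphi$, which equals $1$ in the first phase and $1-\kappa q$ in the second, lies in $[3/5,1]$. Hence $|\dot w|\le1$, and $\dot w\perp w$.

To bound the acceleration, note that $\dot w-q\dot E=(1-\kappa q)\dot w-q\dot e$ and
\[
w-(w\cdot e)e=(1+\kappa\,w\cdot e)\,w-(w\cdot e)E .
\]
Lemma~\ref{lem:match}(ii) therefore applies with $\xi=(1-\kappa q)\dot w$. In the first phase $\lambda=\kappa q|\dot x|/x\le25\delta V/x_0=\sqrt\delta$, and in the second $\lambda=0$. Consequently
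\[
|\ddot h|^2\le(1-2\delta)^2+4\delta/3\le(1-\delta)^2 ,
\]
so the hazard is admissible. By \eqref{eq:q}, $x$ reaches zero at a finite time $T$. At that time $\varphi(T)=T$ and $h(T)=y(T)$.

\emph{Proof of (i).} The hazard's motion up to time $t$ is determined by $y$ on $[0,\varphi(t)]$, and $\varphi(t)-t\le\kappa x_0=125\delta^{3/2}$. With at least this latency, exact reports form a causal assignment.

\emph{Proof of (ii).} For $0\le t<T$, let $t'=\varphi^{-1}(t)$ and report
\[
\hat R(t)=h(t')+(t-t')\dot h(t')-y(t).
\]
From time $T$ onwards report $R(t)$ exactly. These reports depend only on $y$ on $[0,t]$.

We have $t-t'=\kappa\min\{x(t'),x_0\}$. By \eqref{eq:q},
\[
x(t')-x(t)\le\tfrac52V\kappa\,x(t')\le x(t')/2,
\]
so $x(t')\le2x(t)$. Also $r\ge x-(\varphi-t)\ge0.9x$. Therefore
\[
|\hat R(t)-R(t)|\le\tfrac12(t-t')^2\le\kappa^2x_0\,x(t)\le\frac{700\,\delta^{5/2}}{V}\,r(t).
\]
The coefficient of $r(t)$ is less than one, so the angle between $\hat R$ and $R$ is at most $\pi/2$ times that coefficient. This proves the claim for both sensors.

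\emph{Proof of (iii).} We remove the lead by taking $\varphi=t$ and starting at time $0$. We replace $\kappa$ by $\tilde\kappa=\kappa\min\{1,x/x_0\}$ in $E$ and in \eqref{eq:far}, and use \eqref{eq:far} until $x=0$. Again $\dot h=w-qE$, the bounds \eqref{eq:q} hold, and the path ends in a collision. It now depends only on the aircraft's past, and it is admissible while $x>x_0$.

The final part, on which $x\le x_0$, lasts at most $84\sqrt\delta$. On it, the variation of $\tilde\kappa$ adds $(\kappa\dot x/x_0)w$ to $\dot E$. Lemma~\ref{lem:match}(ii) applies with
\[
\xi=(1-\tilde\kappa q)\dot w,\qquad \lambda=2\kappa q|\dot x|/x_0\le2\sqrt\delta ,
\]
and gives $|\ddot h|\le1+3\delta$. Softening this part produces an admissible hazard whose exact reports are causal. By \eqref{eq:soft}, it comes within $2\delta(84\sqrt\delta)^2<15000\,\delta^2$ of the aircraft.
\end{proof}

\subsection{Limits for Any Acceleration Advantage}

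Simpler hazards suffice when $\delta$ is not small. They also show the effect of the initial range.

\begin{proposition}\label{prop:large}
Let $0<\beta<1$.
\begin{enumerate}
\item[(i)] Even with zero latency and a hazard with constant velocity, collision is unavoidable with a position sensor with error $1/(V-1)$, or with a bearing sensor with error $\arcsin(1/V)$.
\item[(ii)] With a state sensor and zero latency, no strategy guarantees a miss-distance greater than $\min\{4/\beta,\ r_0/V,\ 2\delta r_0^2/V^2\}$.
\item[(iii)] Collision is unavoidable with a state sensor whose latency is at least $128/\beta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a unit vector $e$.

(i) Take $T\ge r_0$ and $h(t)=y(T)+V(T-t)e$. For $t<T$ report $\hat R(t)=V(T-t)e$, or $m(t)=e$. Afterwards report exactly. This assignment is causal. For $t<T$ we have $|\hat R-R|\le T-t$ and $r\ge(V-1)(T-t)$, which gives both error bounds.

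(ii) Extend $y$ to negative times by straight flight, and let $p(t)$ be the average of $y$ over $[t-8/\beta,t]$. Then
\[
|\dot p|\le1,\qquad|\ddot p|\le\beta/4,\qquad|p-y|\le4/\beta .
\]
Let $h=p+xe$, where $x(0)$ is large, $\dot x=-q$, and $q>0$ solves $|\dot p-qe|=V$. This hazard is admissible by Lemma~\ref{lem:match}(i), and $r\le4/\beta$ when $x=0$.

For the second bound, the hazard starts at range $r_0$ and flies straight at $y(0)$. It arrives at time $r_0/V$, when the aircraft is within $r_0/V$ of that point.

For the third, take $h=y+xe$ with $x(0)=r_0$, $\dot x=-q$ and $|\dot y-qe|=V$. This path collides with the aircraft by time $2r_0/V$, and Lemma~\ref{lem:match}(ii) gives $|\ddot h|\le1$. We soften it and apply \eqref{eq:soft}. All three hazards depend only on the aircraft's past.

(iii) Follow the first hazard of (ii) until the time $T_1$ at which $x=32V/\beta$. For $16/\beta\le\tau\le128/\beta$, continue on $[T_1,T_1+\tau]$ by the same rule, with $p$ replaced by
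\[
p_\tau(t)=p(t)+\Big(\frac{t-T_1}{\tau}\Big)^2\big(y(T_1+\tau)-p(T_1+\tau)\big).
\]
Here $|\dot p_\tau|\le3/2$ and $|\ddot p_\tau|\le\beta/4+\beta/32$. Each such hazard is therefore admissible by Lemma~\ref{lem:match}(i), and has $V/4\le q\le2V$.

The final value $x(T_1+\tau)$ is continuous in $\tau$. It is nonnegative for $\tau=16/\beta$ and nonpositive for $\tau=128/\beta$. Choose the least $\tau$ at which it vanishes. Then $h(T_1+\tau)=y(T_1+\tau)$. The hazard's motion up to time $t$ depends only on $y$ on $[0,t+128/\beta]$, so the delayed reports are causal.
\end{proof}

If $a_h\ge a_a$, the third hazard in the proof of (ii) needs no softening and forces a collision. The assumption $a_h<a_a$ is thus necessary, as in Cockayne's planar theorem.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
For (a), suppose first that $\beta\ge1/2$ and take $\Delta=\delta L/1000$. The conditions \eqref{eq:param} become
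\[
\varepsilon\le\frac{\delta^{5/2}}{5\cdot10^7\,V},\qquad \ell\le\frac{\delta^{3/2}}{5000},\qquad r_0\ge\frac25V\sqrt\delta ,
\]
and Proposition~\ref{prop:safe}(i) guarantees the miss-distance $\delta^2/3750$. This gives (a), since $1<1/\beta\le2$. If $\beta<1/2$, the aircraft limits its own acceleration to $2a_h$. Doing so replaces $\delta$ by $1/2$ in \eqref{eq:scales}, which reduces each of the four scales by a factor of at most $2^{5/2}$. The case already proved then applies.

If $\delta\le1/25$, Proposition~\ref{prop:small} gives (b), (c) and the bound $C\rho_*$ in (d). If $\delta>1/25$, the same statements follow from Proposition~\ref{prop:large}, because then
\[
1/V\le5^5\varepsilon_*,\qquad 1/\beta\le5^3\ell_*,\qquad 1/\beta\le5^4\rho_* .
\]

It remains to prove (d) for $r_0<r_*$, using Proposition~\ref{prop:large}(ii). If $\beta\le1/2$, then $r_0/V=\delta^{-3/2}\rho_*r_0/r_*\le3\rho_*r_0/r_*$. If $\beta>1/2$, then $2\delta r_0^2/V^2=(2/\beta)\rho_*(r_0/r_*)^2\le4\rho_*r_0/r_*$.
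\end{proof}

\section{Sharp Thresholds for Hazards with Constant Velocity}\label{sec:straight}

Theorem~\ref{thm:main} shows that a position sensor tolerates at most a constant factor more error than a bearing sensor. We now evaluate the benefit of coarse range information sharply, for a hazard that holds an unknown constant velocity $W$ with $|W|=V$. This is the type of hazard simulated in \cite{Molloy2020}.

We take zero latency. A \emph{coarse range} is a report $\hat r$ with $r/2\le\hat r\le2r$. We call the hazard \emph{avoidable} if there is a $\mu>0$ such that, for every sufficiently large $r_0$, some strategy guarantees the miss-distance $\mu r_0$. In the planar problem, both vehicles and all reports are confined to a fixed plane.

\begin{theorem}\label{thm:straight}
Consider a hazard with constant velocity and speed ratio $V\ge2$, and a bearing sensor with error $0<\varepsilon\le\pi/4$.
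\begin{enumerate}
\item[(a)] Suppose that a coarse range is also available. In the plane or in three dimensions, the hazard is avoidable if $V\sin\varepsilon<1$, and collision is unavoidable if $V\sin\varepsilon\ge1$.
\item[(b)] Suppose that only bearings are available, and let $V_\varepsilon=(1-\sin\varepsilon)/\sin2\varepsilon$. In the plane, the hazard is avoidable if $V<V_\varepsilon-1$, and collision is unavoidable if $V>V_\varepsilon+1$.
\end{enumerate}
In particular, as $V\to\infty$, the critical planar bearing error is $(1+o(1))/V$ with a coarse range and $(1+o(1))/(2V)$ without it.
\end{theorem}

Both parts use the same two escape directions. Given a report $m=m(t)$, choose a unit vector $m^\perp$ orthogonal to it and put
\[
\nu_\pm=-m\sin\varepsilon\pm m^\perp\cos\varepsilon .
\]
Then $\nu_\pm\cdot R(t)\le0$ and $|\nu_++\nu_-|=2\sin\varepsilon$. To \emph{fly} $\nu\in\{\nu_+,\nu_-\}$ means to turn to that velocity at the maximum rate and then hold it. The turn lasts at most $\pi$. For as long as this manoeuvre continues, therefore,
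\begin{equation}\label{eq:fly}
r(t+s)\ge-\nu\cdot R(t+s)\ge(1-\nu\cdot W)s-2\pi .
\end{equation}

\subsection{Avoidance with a Coarse Range}

With a coarse range, the aircraft can tell when a manoeuvre has failed. Each failure lets it discard half of the remaining hazard velocities, as in a cutting-plane method.

\begin{proof}[Proof of Theorem~\ref{thm:straight}(a)]
If $V\sin\varepsilon\ge1$, use the hazard of Proposition~\ref{prop:large}(i). The number $V(T-t)$ is a valid coarse range for it.

Suppose that $V\sin\varepsilon<1$, and choose $b>0$ with $(V+b)\sin\varepsilon<1-2b$. Let $S_0$ be the closed ball of radius $V+b$ about the origin. For any report, the half-spaces $H_\pm=\{W':\nu_\pm\cdot W'\ge1-2b\}$ have no common point in $S_0$. Choose $\theta\in(0,1/4)$ small and $\bar r\ge8(V+1)/\theta$ large so that
\[
(V+1)\,\frac{4\theta+2\pi/\bar r}{1-4\theta}\le b .
\]

The strategy proceeds in stages $j=0,1,\dots$, the first of which starts at time $0$. At the start of stage $j$, it chooses the sign for which $S_j\cap H_\pm$ has the smaller volume (area, in the plane), and calls that set $S_{j+1}$. It then flies the corresponding direction $\nu$. The stage ends at the first integer time at which $\hat r$ is at most $\theta$ times its value at the start of the stage. If there is no such time, the stage lasts forever.

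Let $d_j$ be the true range at the start of stage $j$, and suppose that $d_j\ge\bar r$. Throughout the stage,
\[
r\ge\theta d_j/4-(V+1)\ge\theta d_j/8 .
\]
If the stage ends, the range is then at most $4\theta d_j$, so the stage has lasted at least $(1-4\theta)d_j/(V+1)$. By \eqref{eq:fly}, $1-\nu\cdot W\le b$. The chosen half-space thus contains the ball of radius $b$ about $W$.

Each stage at least halves the volume of $S_j$. Put $J=\lfloor3\log_2((V+b)/b)\rfloor$ and $\mu=(\theta/8)^{J+1}$, and suppose that $\mu r_0\ge\bar r$. By induction, $d_j\ge\bar r$ in every stage $j\le J$ that is reached. If stage $J$ ended, then $S_{J+1}$ would contain a ball of radius $b$, which its volume does not allow. There are therefore at most $J+1$ stages, and $r\ge\mu r_0$ at all times.
\end{proof}

\subsection{Avoidance with Bearings Alone}

Without range, the aircraft must be prepared for the hazard to arrive at any time. The hazard can then arrive when the aircraft's recent motion is least informative. The choice of this time below is the running-minimum device of F.~Riesz's rising sun lemma.

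\begin{proof}[Proof of Theorem~\ref{thm:straight}(b)]
\emph{Collision for $V>V_\varepsilon+1$.} Let $y$ be the path that a given strategy produces when the report is always the same vector $m$. Choose $\zeta\in(\sin\varepsilon,1)$ so close to $\sin\varepsilon$ that
\[
\frac{\zeta}{\sin\varepsilon}+\frac{1-\zeta}{\sin2\varepsilon}<V .
\]
The sum of the two functions $\nu_\pm\cdot y(t)-\zeta t$ tends to $-\infty$. One of them, say the one with $\nu_-$, is therefore unbounded below. There are arbitrarily large times $T$ at which it attains its minimum over $[0,T]$. For such a $T$ and all $0\le t\le T$,
\[
\nu_-\cdot(y(T)-y(t))\le\zeta(T-t),\qquad \nu_+\cdot(y(T)-y(t))\le T-t .
\]

Let $\xi$ satisfy $\nu_-\cdot\xi=0$ and $\nu_+\cdot\xi=1-\zeta$, so that $|\xi|=(1-\zeta)/\sin2\varepsilon$. The vector $\xi-(\zeta/\sin\varepsilon)m$ has length less than $V$. Adding a positive multiple of $-m$ gives a vector $W$ with $|W|=V$, $\nu_-\cdot W\ge\zeta$ and $\nu_+\cdot W\ge1$.

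The hazard $h(t)=y(T)-(T-t)W$ then has $\nu_\pm\cdot R(t)\le0$ on $[0,T]$. In the plane, these two inequalities say that $R(t)$ is within angle $\varepsilon$ of $m$. The constant report is thus valid up to the collision at time $T$. Finally, $r(0)\ge(V-1)T\ge r_0$ when $T$ is large.

\emph{The strategy for $V<V_\varepsilon-1$.} Choose $b\in(0,1)$ with $2\varepsilon+b\le\pi/2$ and
\begin{equation}\label{eq:b}
\sin(2\varepsilon+b)+b<\frac{1-\sin\varepsilon}{V+1}.
\end{equation}
Put $K=3(V+1)/\sin b$, $P=r_0/((K+2)(V+1))$ and $\tau_k=(K+k)P$. The aircraft flies straight until time $\tau_0$. At time $\tau_k$ it forms its mean velocity $D_k=(y(\tau_k)-y(0))/\tau_k$ and the set
\[
\mathcal W_k=\{W':\ |W'|=V,\ \text{and } D_k-W'\text{ is within angle }\varepsilon+b\text{ of }m(0)\}.
\]
It computes $\nu_\pm$ from $m(\tau_k)$. Until time $\tau_{k+1}$, it flies one of these directions for which $\nu\cdot W'\le1-b$ for all $W'\in\mathcal W_k$.

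To see that such a direction exists, suppose instead that there are $W_\pm\in\mathcal W_k$ with $\nu_\pm\cdot W_\pm>1-b$. Write the unit vectors along $W_\pm-D_k$ as
\[
f_\pm=-m\cos\alpha_\pm+m^\perp\sin\alpha_\pm ,\qquad m=m(\tau_k).
\]
By the definition of $\mathcal W_k$, we may take $|\alpha_+-\alpha_-|\le2\varepsilon+2b$. Hence
\[
\nu_+\cdot f_++\nu_-\cdot f_-=\sin(\varepsilon+\alpha_+)+\sin(\varepsilon-\alpha_-)\le2\sin(2\varepsilon+b).
\]
On the other hand, $1\le|W_\pm-D_k|\le V+1$ and $\nu_\pm\cdot D_k\le1$, so
\[
\nu_\pm\cdot f_\pm\ge\frac{1-\nu_\pm\cdot D_k}{V+1}-b .
\]
The same sum is therefore at least $2(1-\sin\varepsilon)/(V+1)-2b$, which contradicts \eqref{eq:b}.

\emph{Its miss-distance.} Let $\sigma=bP/(4(V+1))$ and $\rho=b\sigma/2$, which is a fixed multiple of $r_0$. Suppose that $r(T)\le\rho$. By the choice of $P$, we have $T\in[\tau_k,\tau_{k+1})$ for some $k\ge1$. For $j\in\{k-1,k\}$,
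\[
R(0)=\tau_j(D_j-W)+R(\tau_j),\qquad |D_j-W|\ge1,\qquad r(\tau_j)\le3P(V+1)\le\tau_j\sin b .
\]
Thus $D_j-W$ is within angle $b$ of $R(0)$, and so $W\in\mathcal W_j$. By \eqref{eq:fly}, $r(\tau_j+s)\ge bs-2\pi$ for $0\le s\le P$.

If $T-\tau_k\ge\sigma$, this gives $r(T)\ge b\sigma-2\pi$. Otherwise
\[
r(T)\ge r(\tau_k)-(V+1)\sigma\ge3bP/4-2\pi .
\]
Both bounds exceed $\rho$ when $r_0$ is large, a contradiction.
\end{proof}

\section{Numerical Illustration}\label{sec:numbers}

Table~\ref{tbl:cases} evaluates Theorem~\ref{thm:straight} at the speed ratios of two test cases from \cite{Molloy2020} and at one larger ratio. The bearing-only entries are the solutions of $(V\pm1)\sin2\varepsilon+\sin\varepsilon=1$, rounded outwards.

\begin{table}[ht]
\centering
\caption{Bearing-error thresholds for a distant hazard with constant velocity in the plane.}
\label{tbl:cases}
\begin{tabular}{@{}lccc@{}}
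\toprule
 & \multicolumn{2}{c}{Bearings only} & With coarse range\\
$v_h/v_a$ & Avoidable below & Unavoidable above & Threshold\\
\midrule
3 (Case H1) & $6.4^\circ$ & $11.8^\circ$ & $19.5^\circ$\\
3.8 (Case O1) & $5.4^\circ$ & $8.9^\circ$ & $15.3^\circ$\\
10 & $2.4^\circ$ & $3.1^\circ$ & $5.7^\circ$\\
\bottomrule
\end{tabular}
\end{table}

The hazard of Case O1 defeats the turn-away strategy even when bearings are exact. The table shows that, from a sufficiently large initial range, it can be avoided with bearings that are wrong by up to $5.4^\circ$. With errors of $8.9^\circ$, no planar bearing-only strategy can exclude a collision at this speed ratio, however early the hazard is detected. These values are evaluations of the theorem, and we make no claim for the particular initial ranges simulated in \cite{Molloy2020}.

\section{Conclusion}\label{sec:conclusion}

In three dimensions, against one hazard that is at least twice as fast as the aircraft and has a lower acceleration limit, bearings alone attain the full-information miss-distance up to a constant factor. The required accuracy, latency and initial range have the orders given in \eqref{eq:scales}. As the aircraft's acceleration advantage $\delta$ shrinks, accuracy is the requirement that tightens fastest. For distant hazards with constant velocity in the plane, the cost of lacking a coarse range is asymptotically a factor of two in bearing accuracy.

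The constants in Theorem~\ref{thm:main} have not been optimised and are too far apart to serve as design values. Their sharp values remain open, as does the sharp bearing-only threshold for constant-velocity hazards in three dimensions. Our impossibility results concern certain avoidance under worst-case errors, so they do not exclude a small collision probability under random errors or randomised manoeuvres. It would also be useful to find the corresponding requirements for speed ratios near one and for a limited field of view.

\begin{thebibliography}{99}

\bibitem{Molloy2020} Molloy, T.~L., Perez, T., and Williams, B.~P., ``Optimal Bearing-Only-Information Strategy for Unmanned Aircraft Collision Avoidance,'' \emph{Journal of Guidance, Control, and Dynamics}, Vol.~43, 2020. arXiv:2004.09744.

\bibitem{Isaacs65} Isaacs, R., \emph{Differential Games}, Wiley, New York, 1965.

\bibitem{Cockayne1967} Cockayne, E., ``Plane Pursuit with Curvature Constraints,'' \emph{SIAM Journal on Applied Mathematics}, Vol.~15, 1967.

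\bibitem{Rublein1972} Rublein, G.~T., ``On Pursuit with Curvature Constraints,'' \emph{SIAM Journal on Control}, Vol.~10, 1972.

\bibitem{Breakwell1977} Breakwell, J.~V., and Merz, A.~W., ``Minimum Required Capture Radius in a Coplanar Model of the Aerial Combat Problem,'' \emph{AIAA Journal}, Vol.~15, 1977.

\bibitem{Pontryagin1971} Pontryagin, L.~S., and Mishchenko, E.~F., ``The Problem of Evasion in Linear Differential Games,'' \emph{Differentsial'nye Uravneniya}, Vol.~7, 1971 (in Russian).

\bibitem{Exarchos2015} Exarchos, I., Tsiotras, P., and Pachter, M., ``On the Suicidal Pedestrian Differential Game,'' \emph{Dynamic Games and Applications}, Vol.~5, 2015.

\bibitem{Wang2026} Wang, B., and Krsti\'c, M., ``Nonholonomic Directional Pursuit and Evasion: Global Feedbacks,'' arXiv:2606.21742, 2026.

\bibitem{Sharma2012} Sharma, R., Saunders, J.~B., and Beard, R.~W., ``Reactive Path Planning for Micro Air Vehicles Using Bearing-Only Measurements,'' \emph{Journal of Intelligent \& Robotic Systems}, Vol.~65, 2012.

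\bibitem{Cichella2018} Cichella, V., et al., ``Collision Avoidance Based on Line-of-Sight Angle,'' \emph{Journal of Intelligent \& Robotic Systems}, Vol.~89, 2018.

\bibitem{Marinho2021} Marinho, T., et al., ``Biologically Inspired Collision Avoidance Without Distance Information,'' arXiv:2103.12239, 2021.

\bibitem{Nardone1981} Nardone, S.~C., and Aidala, V.~J., ``Observability Criteria for Bearings-Only Target Motion Analysis,'' \emph{IEEE Transactions on Aerospace and Electronic Systems}, Vol.~17, 1981.

\bibitem{Rote2003} Rote, G., ``Pursuit-Evasion with Imprecise Target Location,'' \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2003.

\bibitem{VanderHook2014} Vander Hook, J., and Isler, V., ``Pursuit and Evasion with Uncertain Bearing Measurements,'' Technical Report 14-002, Department of Computer Science and Engineering, University of Minnesota, 2014.

\bibitem{Shinar1999} Shinar, J., and Glizer, V.~Y., ``Solution of a Delayed Information Linear Pursuit-Evasion Game with Bounded Controls,'' \emph{International Game Theory Review}, Vol.~1, 1999.

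\bibitem{Mudrik2026} Mudrik, L., and Oshman, Y., ``Comprehensive Approach to Directly Addressing Estimation Delays in Stochastic Guidance,'' arXiv:2603.05363, 2026.

\bibitem{Falanga2019} Falanga, D., Kim, S., and Scaramuzza, D., ``How Fast Is Too Fast? The Role of Perception Latency in High-Speed Sense and Avoid,'' \emph{IEEE Robotics and Automation Letters}, Vol.~4, 2019.

\bibitem{Paudel2026} Paudel, H., and Borquez, J., ``Estimation-Aware Reachability,'' arXiv:2611.23830, 2026.

\end{thebibliography}

\end{document}
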